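# Residual-free selection criteria for coordinate descent on large Gaussian matrices: the cyclic order is nearly, but not exactly, optimal

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how fast coordinate descent with exact steps can be when the columns are selected from the matrix alone, for example from the angles between hyperplanes. The matrix is $m\times n$ with independent Gaussian entries, the error is averaged over Gaussian right-hand sides, and the dimensions tend to infinity with $n/m\to\alpha$ before the number of sweeps does. We show that one last-in-first-out stack process describes the errors of all index sequences simultaneously. For $\alpha\ne1$, we deduce that no such criterion improves the convergence exponent of the cyclic order by more than 16%, and that the possible gain vanishes as $\alpha$ tends to $0$, $1$ or $\infty$. The cyclic order is nevertheless never optimal for $\alpha\neq1$: reshuffling it at sufficiently long intervals gives a strictly larger exponent. For $\alpha=1$, the smallest possible mean squared error after $t$ sweeps is asymptotic to $(4\pi t)^{-1/2}$.

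**Keywords** Linear systems, coordinate descent, angle probability, optimal ordering, random matrices, ballot theorem.

**MSC(2010)** 65F10, 60B20, 60K25, 68W20.

## 1. Introduction

Consider the linear system

$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m, \tag{1.1}$$

understood in the least squares sense. A step of the coordinate descent (CD) method selects a column of $A$ and minimizes $\|b-Ax\|_2$ along the corresponding coordinate. The variants of the method differ in how the column is selected.

The randomized coordinate descent (RCD) method of Leventhal and Lewis [13] samples from a fixed distribution. Greedy and proportional criteria [2, 7, 14] use the current residual. A third family uses only the geometry of $A$, following the principle that successive hyperplanes should meet at large angles. This principle underlies the ordering of Herman and Meyer [8] in tomography and the criterion of Wallace and Sekmen [21], which samples in proportion to the squared sine of the angle. Related orderings are studied in continual learning [19].

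Yu, Shen and Shao [22] considered both kinds of angle. Their RCDA method uses an angle involving the residual. In their tests on Gaussian matrices it needs about three to four times fewer steps than RCD. They report that the criterion based on the angle between two hyperplanes performed poorly, and they ask for a better way to use that angle [22, Remark 3.1].

Behind this lies a more general question: **how fast can any criterion be if it knows the whole matrix but does not look at the residual?** Such a criterion may use all angles, unlimited memory and unlimited computation, and it may revisit some columns much more often than others.

Earlier work mostly compares particular orders. Recht and Ré [16] compare sampling with and without replacement, including for random matrices. Oswald and Zhou [15] analyse random reorderings, and Sun and Ye [17] show that the cyclic order can be very slow in the worst case. The closest work is that of De Sa, Ahle, Bulatov and Ré [3]. They derive error curves on isotropic Gaussian data for four standard shuffling schemes, and find that a single shuffle, which is a cyclic order, does best among them. We know of no earlier bound on the convergence exponent that covers every matrix-dependent index sequence on these matrices.

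In this work we answer the question for Gaussian matrices, up to a small explicit factor. Let $n/m\to\alpha\in(0,\infty)$, and call $n$ steps a sweep. A method has exponent $\gamma$ if its limiting mean squared error after $t$ sweeps is $e^{-2\gamma t+o(t)}$, where $n\to\infty$ is taken before $t\to\infty$. Define $\xi\in\mathbb R$, $\gamma_c$ and $\gamma_u$ by

$$\alpha\int_0^1e^{2\xi s}\,ds=1,\qquad \gamma_c=\xi\tanh\frac\xi2,\qquad \gamma_u=\min\{\alpha-1-\ln\alpha,\ |\xi|\}. \tag{1.2}$$

For $\alpha\neq1$, the number $\gamma_c$ is the exponent of the cyclic order, which serves as our benchmark. Our main result, Theorem 5.2, is that the best exponent $\gamma^*$ of all residual-free criteria satisfies

$$\gamma_c<\gamma^*\le\gamma_u<1.16\,\gamma_c\qquad(\alpha\ne1). \tag{1.3}$$

In the ill-conditioned limit $\alpha\to1$ we have $\gamma_u/\gamma_c=1+O((1-\alpha)^2)$. Thus, on these matrices, no way of using the angles between hyperplanes does much better than a plain sweep. The first inequality in (1.3) shows that the plain sweep can still be beaten, and it comes from a method that does not use $A$ to select its columns. We do not determine the exact value of $\gamma^*$.

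The proofs rest on a stack process that represents products of the CD projections. It is a probabilistic form of the action of free projections on reduced words [20], in the spirit of the Markov chains that Diaconis and Ram [4] obtain from Hecke algebras. We prove that the representation holds for all index sequences at once, and then prove a ballot inequality valid for every sequence.

Section 2 fixes the setting. Section 3 establishes the stack representation, and Section 4 derives the lower bound on the error. Section 5 treats the cyclic and the rarely reshuffled orders and proves (1.3). Section 6 gives numerical values, and Section 7 concludes.

## 2. The CD method and its selection criteria

Throughout, $A$ has independent standard normal entries and $n/m\to\alpha\in(0,\infty)$. We write $A_{(j)}$ for the $j$th column and put

$$a_j=\frac{A_{(j)}}{\|A_{(j)}\|_2},\qquad Q_j=I-a_ja_j^T,\qquad \tau(X)=\frac1m\operatorname{tr}X .$$

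The symbol $o_P(1)$ denotes a quantity that tends to zero in probability as $n\to\infty$. Positive constants $c,C$ may change from line to line. They depend only on $\alpha$ unless stated otherwise.

A *word* is a finite sequence $w=j_1\cdots j_K$ of letters from $\{1,\dots,n\}$. Its length is $|w|$ and its reversal is $\bar w$.

**Algorithm 1** The CD method along a word

**Input:** $A$, $b$, $w=j_1\cdots j_K$, $x_0=0$, $r_0=b$. **Output:** $x_K$.

For $i=1,\dots,K$:

1. Compute $\omega=A_{(j_i)}^Tr_{i-1}/\|A_{(j_i)}\|_2^2$.
2. Update $x_i=x_{i-1}+\omega e_{j_i}$ and $r_i=r_{i-1}-\omega A_{(j_i)}$.

The final residual is $r_K=M(w)b$, where $M(w)=Q_{j_K}\cdots Q_{j_1}$. Note that $M(w)^TM(w)=M(w\bar w)$. For a standard normal vector $b$ independent of $A$, the mean squared error is

$$E(w)=\frac1m\,\mathbb E_b\Big[\|r_K\|_2^2-\min_x\|b-Ax\|_2^2\Big]=\tau(M(w\bar w))-\Big(1-\frac nm\Big)_+ . \tag{2.1}$$

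A criterion is *residual-free* if its word depends only on $A$ and on randomness independent of $b$. The error of any such criterion after $t$ sweeps is at least

$$E_n^*(t)=\min_{|w|\le tn}E(w),$$

where the minimum is taken after $A$ has been drawn. We define $\gamma^*$ as the supremum of all $\gamma$ for which there are arbitrarily large $t$ with $\Pr(E_n^*(t)\le e^{-2\gamma t})\to1$.

**Remark 2.1.** Suppose that $\alpha<1$ and, as in [22], that $b=Ax_\star+\psi$ with $x_\star$ standard normal and $A^T\psi=0$. Then $\frac1m\mathbb E\|x_K-x_\star\|_2^2=\frac1m\|A^\dagger M(w)A\|_F^2$. This is within a factor $\operatorname{cond}(A)^2$ of $E(w)$. The condition number stays bounded, so the exponents are the same. The matrices $Q_j$ also govern the error of the Kaczmarz method for a consistent system with matrix $A^T$, so our results apply to that method too.

We use the following known facts.

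**Lemma 2.1.** (a) [6, Chapter 9] For every $\delta>0$ there is $\epsilon>0$ such that, with probability tending to one, the Gram matrix of every set of at most $\epsilon m$ vectors $a_j$ is within $\delta$ of the identity in the spectral norm.

(b) [11, Chapter 5] If $F(a_1,\dots,a_n)$ is $\lambda$-Lipschitz for the Euclidean metric on the product of the unit spheres, then $\Pr(|F-\mathbb EF|>s)\le2\exp(-cms^2/\lambda^2)$.

**Lemma 2.2** (Ballot theorem, [18]). Place $N$ points independently and uniformly in $[0,t]$. The probability that $[0,s]$ contains at most $s$ points for every $s\le t$ is $(1-N/t)_+$.

## 3. The stack representation

A *stack* is a word with no two equal neighbours, and its last letter is its *top*. Put $q=1/m$. A step with letter $j$ acts on a stack in two stages:

1. If the top is $j$, remove it.
2. Toss a coin with success probability $q$. On success, put $j$ on top.

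The coins are independent. Let $p_w(y,z)$ be the probability of passing from $y$ to $z$ along the word $w$, and put $u(w)=p_w(\emptyset,\emptyset)$.

Whatever lies above a given entry evolves as a process started from the empty stack. The entry itself is removed at the first step that carries its letter and begins with nothing above it.

If the top of $y$ is not $j$, a step with letter $j$ sends both $y$ and $yj$ to $y$ with probability $1-q$, and to $yj$ with probability $q$. Every step is therefore reversible with respect to $\pi(y)=(m-1)^{-|y|}$. Hence

$$\pi(y)p_w(y,z)=\pi(z)p_{\bar w}(z,y), \tag{3.1}$$

and consequently

$$u(w\bar w)=\sum_y\frac{p_w(\emptyset,y)^2}{\pi(y)}=\sum_y\pi(y)\,p_{\bar w}(y,\emptyset)^2 . \tag{3.2}$$

The first lemma is a ballot inequality that holds for every word.

**Lemma 3.1.** Let $w$ have length $K$ and contain at most $r$ distinct letters. Starting from the empty stack, at most $r\binom K{i-1}$ of the sets of $i\geq1$ successful steps lead to a nonempty final stack. Consequently, if $N$ is binomial with parameters $K$ and $q$, then

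$$1-u(w)\le\frac{rq}{1-q},\qquad u(w)\ge\mathbb E\Big(1-\frac{nN}{K-N+1}\Big)_+ . \tag{3.3}$$

**Proof.** Let $G$ be such a set. Let $s\in G$ be the step that created the bottom entry of the final stack, and let $j$ be its letter. Put $G^-=G\setminus\{s\}$.

The stack driven by $G^-$ is empty at the end of step $s$. From then on it equals what lies above that bottom entry. In particular it never equals the one-letter stack $j$, because equal neighbours do not occur. Since the bottom entry is never removed, no later step with letter $j$ begins with this stack empty. It follows that no later step with letter $j$ ends with it empty.

Thus $s$ is the last step with letter $j$ at whose end the stack driven by $G^-$ is empty. The map $G\mapsto(j,G^-)$ is therefore injective, which proves the count.

Multiplying the count by $q^i(1-q)^{K-i}$ and summing gives the first inequality in (3.3). Dividing it by $\binom Ki$, with $r=n$, gives the second. ∎

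The next lemma removes a small set of letters, however often they occur.

**Lemma 3.2.** Let $w'$ be obtained from a word $w$ of length $K$ by deleting all occurrences of the letters in a set $J$ of size $r$. Let $\Pi_J$ be the orthogonal projection onto the span of the $a_j$ with $j\in J$. Then

$$|u(w)-u(w')|\le(2qK+1)\frac{rq}{1-q}.$$

If $\|\Pi_Ja_j\|_2\le\delta<1$ for all $j\notin J$, then also

$$|\operatorname{tr}M(w)-\operatorname{tr}M(w')|\le2r+4\delta K .$$

**Proof.** Use the same coins for the common steps of $w$ and $w'$, and condition on these coins. Call a common step *active* if the process along $w'$ removes or adds an entry there. The expected number of active steps is at most $2qK$.

Suppose that the two stacks agree at the start, or just after an active step. Until the next active step, the stack along $w$ is the stack along $w'$ followed by a process on the letters of $J$ started from the empty stack. By (3.3), that process is nonempty just before the next active step, or at the end of the word, with probability at most $rq/(1-q)$. If this never happens, the final stacks agree. A union bound gives the first claim.

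For the second claim, replace each $a_j$ with $j\notin J$ by the normalization of $(I-\Pi_J)a_j$. This changes $Q_j$ by $2\|\Pi_Ja_j\|_2\le2\delta$ in the nuclear norm. All factors are contractions, so each of the two traces changes by at most $2\delta K$. After the replacement, both products preserve the range of $\Pi_J$ and its orthogonal complement, and they agree on the complement. Their traces then differ by at most $2r$. ∎

**Lemma 3.3.** Fix $T$ and $L$. Let $\mathcal W$ be the set of words of length at most $Tn$ in which every letter occurs at most $L$ times. Then

$$\max_{w\in\mathcal W}|\tau(M(w))-u(w)|=o_P(1).$$

**Proof.** Constants in this proof may depend on $T$ and $L$.

*Concentration.* For unit vectors, the nuclear norm of $aa^T-a'a'^T$ is at most $2\|a-a'\|_2$. By telescoping and the Cauchy–Schwarz inequality, $\operatorname{tr}M(w)$ is $2\sqrt{LTn}$-Lipschitz for $w\in\mathcal W$. Lemma 2.1(b) gives

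$$\Pr\big(|\tau(M(w))-\mathbb E\tau(M(w))|>s\big)\le2e^{-cm^2s^2}. \tag{3.4}$$

There are only $e^{O(n\ln n)}$ words in $\mathcal W$, so it remains to compare the expectations with $u$.

Let $\Delta_K$ be the maximum of $|\mathbb E\tau(M(w))-u(w)|$ over the words in $\mathcal W$ of length at most $K$. Take $w=vj\in\mathcal W$ of length $K$, and write

$$v=v_0\,j\,v_1\,j\cdots j\,v_l,\qquad l<L,$$

where the possibly empty words $v_i$ do not contain $j$. Put $v_{[i,i']}=v_iv_{i+1}\cdots v_{i'}$ and $u_{[i,i']}=u(v_{[i,i']})$.

A subset $\mathcal C$ of the $l$ occurrences of $j$ cuts $\{0,\dots,l\}$ into consecutive intervals. For numbers $z_{[i,i']}$ define

$$\Phi(z)=\sum_{\mathcal C}(-1)^{|\mathcal C|}\prod_{\text{intervals }[i,i']\text{ of }\mathcal C}z_{[i,i']}.$$

*The matrix recursion.* We have $\tau(M(w))=\tau(M(v))-q\,a_j^TM(v)a_j$. Expanding each factor $Q_j=I-a_ja_j^T$ in $M(v)$ gives

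$$a_j^TM(v)a_j=\Phi(z),\qquad z_{[i,i']}=a_j^TM(v_{[i,i']})a_j\in[-1,1].$$

The contraction $M(v_{[i,i']})$ is independent of $a_j$. Given this matrix, $z_{[i,i']}$ has mean $\tau(M(v_{[i,i']}))$ and variance at most $2/m$. Together with (3.4), this yields

$$\mathbb E|z_{[i,i']}-u_{[i,i']}|\le\Delta_{K-1}+Cm^{-1/2}.$$

Write $\Phi_0$ for the value of $\Phi$ at the numbers $u_{[i,i']}$. Then

$$\mathbb E\tau(M(w))=\mathbb E\tau(M(v))-q\Phi_0+O\big(q\Delta_{K-1}+q^{3/2}\big). \tag{3.5}$$

*The stack recursion.* Run the process along $v_{[i,l]}$ from the empty stack. Let $f_i$ be the probability that it is nonempty at the ends of $v_i,\dots,v_{l-1}$ and empty at the end of $v_l$. Inclusion–exclusion and the Markov property give $f_0=\Phi_0$. Decomposing at the last cut where the stack is empty gives

$$u_{[0,l]}=f_0+\sum_{i=1}^lu_{[0,i-1]}f_i .$$

Now consider the $l$ coins at the occurrences of $j$ in $v$.

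- If none succeeds, these steps have no effect. In particular $u(v)=u_{[0,l]}+O(q)$.
- If only the $i$th succeeds, the final stack equals $j$ with probability $u_{[0,i-1]}f_i$.
- Two or more succeed with probability $O(q^2)$.

Therefore $p_v(\emptyset,j)=q(u_{[0,l]}-\Phi_0)+O(q^2)$. Since $u(w)=(1-q)(u(v)+p_v(\emptyset,j))$, we obtain

$$u(w)=u(v)-q\Phi_0+O(q^2). \tag{3.6}$$

Equations (3.5) and (3.6) give $\Delta_K\le(1+Cq)\Delta_{K-1}+Cq^{3/2}$. Since $\Delta_0=0$ and $qK=O(1)$, it follows that $\Delta_K=O(q^{1/2})$. ∎

**Theorem 3.1.** For Gaussian $A$ with $n/m\to\alpha$ and every fixed $T$,

$$\max_{|w|\le Tn}|\tau(M(w))-u(w)|=o_P(1).$$

**Proof.** Fix $\delta\in(0,1/2)$ and take $\epsilon$ from Lemma 2.1(a). Choose $L\ge1/\delta$ such that $Tn/L+1\le\epsilon m$ for large $n$.

Given $w$, let $J$ be the set of letters occurring more than $L$ times, so that $|J|\le Tn/L$. On the event in Lemma 2.1(a), every $j\notin J$ satisfies

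$$\|\Pi_Ja_j\|_2^2\le\frac{\delta^2}{1-\delta}\le2\delta^2 .$$

By Lemma 3.2, deleting the letters of $J$ changes both $\tau(M(w))$ and $u(w)$ by at most $C\delta$, where $C$ depends only on $T$ and $\alpha$. Lemma 3.3 applies to the remaining word. Since $\delta$ is arbitrary, the theorem follows. ∎

**Remark 3.1.** The number $u(w)$ depends only on which positions of $w$ carry equal letters. So, to leading order, a residual-free criterion affects the error only through its pattern of repetitions. In particular, all $n!$ cyclic orders have the same limiting error, including those chosen to maximize successive angles.

## 4. A lower bound for residual-free criteria

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. Put $S_0=0$, $S_d=U_1+\dots+U_d$ and $\nu(t)=\max\{d:S_d\le t\}$.

**Lemma 4.1.** If $\vartheta\int_0^1e^{\eta s}ds=1$, then for all $t\ge0$,

$$e^{-|\eta|}\le e^{\eta t}\,\mathbb E\,\vartheta^{\nu(t)+1}\le e^{|\eta|}.$$

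**Proof.** The function $\vartheta e^{\eta s}$ is a probability density on $[0,1]$. A walk with this step density passes $t$ almost surely. Changing measure gives $\mathbb E[\vartheta^{\nu(t)+1}e^{\eta S_{\nu(t)+1}}]=1$. It remains to note that $t<S_{\nu(t)+1}\le t+1$. ∎

Let $N_t$ be a Poisson variable with mean $\alpha t$, and define

$$\Psi(t)=\mathbb E\Big(1-\frac{N_t}t\Big)_+,\qquad Z(t)=\sum_{d\ge0}\alpha^d\Pr(S_d\le t),$$

$$\Lambda(t)=\max\Big\{\Psi(2t),\frac1{Z(t)}\Big\}-(1-\alpha)_+ .$$

**Theorem 4.1.** For Gaussian $A$ with $n/m\to\alpha$ and every fixed $t>0$,

$$E_n^*(t)\ge\Lambda(t)-o_P(1).$$

If $\alpha\ne1$, then $\Lambda(t)\ge ct^{-3/2}e^{-2\gamma_ut}$ for $t\ge1$. If $\alpha=1$, then $\Psi(2t)\sim(4\pi t)^{-1/2}$ as $t\to\infty$.

**Proof.** Appending a letter cannot increase $E(w)$, so we may assume that $|w|=K=\lfloor tn\rfloor$. By (2.1) and Theorem 3.1, it suffices to bound $u(w\bar w)$ from below, uniformly in $w$.

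Apply the second inequality of (3.3) to $w\bar w$. The Poisson limit of the binomial law gives $u(w\bar w)\ge\Psi(2t)-o(1)$.

For the other bound, note that every stack reachable from $\emptyset$ along $w$ is a subsequence of $w$. We count subsequences by the classical greedy encoding (see [9]). Embed a subsequence as far to the left as possible. Encode each letter by its rank among the letters of the remaining part of $w$, ordered by first appearance. The ranks lie in $\{1,\dots,n\}$, they determine the subsequence, and their sum is at most $K$. The number of distinct subsequences of length $d$ is therefore at most

$$n^d\Pr\big(\lceil nU_1\rceil+\dots+\lceil nU_d\rceil\le K\big)\le n^d\Pr(S_d\le t).$$

Since $\Pr(S_d\le t)\le t^d/d!$, the reachable stacks have total $\pi$-mass at most $Z(t)+o(1)$. The first formula in (3.2) and the Cauchy–Schwarz inequality give $u(w\bar w)\ge1/Z(t)-o(1)$. This proves the first claim.

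Now let $\alpha\ne1$ and $s\ge2$. If $\alpha<1$, then $\Psi(s)-(1-\alpha)=\mathbb E(N_s/s-1)_+$, and we keep only the term $N_s=\lceil s\rceil+1$. If $\alpha>1$, we keep only the term $N_s=\lfloor s\rfloor-1$ in $\Psi(s)$. In both cases Stirling's formula gives

$$\Psi(s)-(1-\alpha)_+\ge cs^{-3/2}e^{-(\alpha-1-\ln\alpha)s}. \tag{4.1}$$

Moreover, $Z(t)=(1-\mathbb E\alpha^{\nu(t)+1})/(1-\alpha)$. Lemma 4.1 with $\eta=2\xi$ therefore gives

$$\frac1{Z(t)}-(1-\alpha)_+\ge ce^{-2|\xi|t}.$$

Together, these estimates prove the bound on $\Lambda$. For $\alpha=1$, the central limit theorem gives $\Psi(s)\sim(2\pi s)^{-1/2}$. ∎

For a periodic order, the same argument controls the rate over an unlimited number of iterations.

**Corollary 4.1.** Fix $\alpha\ne1$, $t>0$ and $\epsilon>0$. With probability tending to one, for every word $w$ of length $\lfloor tn\rfloor$, the restriction of $M(w)$ to $\operatorname{range}(A)$ has spectral radius at least $(\alpha e^{1-\alpha})^t-\epsilon$.

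**Proof.** Let $\rho$ be this spectral radius. Since $M(w)$ is the identity on $\operatorname{null}(A^T)$, Theorem 3.1 and (3.3) give, for every fixed $i$ and uniformly in $w$,

$$\rho^i\ge\tau(M(w)^i)-(1-n/m)_+\ge\Psi(it)-(1-\alpha)_+-o_P(1).$$

Apply (4.1) with $i$ sufficiently large. ∎

A small amount of information about the residual does not help.

**Corollary 4.2.** Fix $t>0$, and let $b$ be standard normal. Suppose that a criterion knows $A$ and reads a total of $o(n)$ bits about $b$ during $\lfloor tn\rfloor$ steps. Then its final residual $r$ satisfies

$$\frac1m\Big(\|r\|_2^2-\min_x\|b-Ax\|_2^2\Big)\ge\Lambda(t)-o_P(1).$$

**Proof.** Given $A$ and its internal randomness, the criterion can produce only $2^{o(n)}$ words. Let $\Pi$ be the orthogonal projection onto $\operatorname{range}(A)$. The left side equals $\frac1m\|M(w)\Pi b\|_2^2$, and $b\mapsto\|M(w)\Pi b\|_2$ is $1$-Lipschitz. By Gaussian concentration and a union bound, this quantity is within $o_P(1)$ of $E(w)$ for all these words simultaneously. Now apply Theorem 4.1. ∎

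Full access to the residual does break the bound. The RCDA method selects $j$ with probability proportional to $(a_j^Tr)^2$ [22, (3.6)], and a standard fourth-moment calculation gives the following.

**Proposition 4.1.** Fix $\delta\in(0,1)$ and let $\alpha$ be sufficiently large. With probability tending to one, the RCDA method satisfies

$$\mathbb E\|r_K\|_2^2\le\Big(1-\frac{3-\delta}m\Big)^K\|b\|_2^2$$

for all $b$ and $K$. Its exponent is thus at least $(3-\delta)\alpha/2$, whereas $\gamma_u<\alpha/2$.

**Proof.** One step lowers $\|r\|_2^2$ in expectation by $\sum_j(a_j^Tr)^4/\sum_j(a_j^Tr)^2$.

Put $\varphi(s)=\min\{s^4,\lambda^4\}$, with $\lambda$ so large that the standard normal mean of $\varphi$ exceeds $3-\delta/2$. Symmetrization, the contraction principle [12, Chapter 4] and the bounded differences inequality give, uniformly over unit vectors $y$,

$$\frac1n\sum_j\varphi(A_{(j)}^Ty)\ge3-\frac\delta2-C_\lambda\alpha^{-1/2}-o_P(1),$$

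where $C_\lambda$ depends only on $\lambda$. Also $\frac1n\|A^Ty\|_2^2\le(1+\alpha^{-1/2})^2+o_P(1)$, and $\|A_{(j)}\|_2^2=(1+o_P(1))m$ uniformly in $j$. For large $\alpha$, the expected decrease is therefore at least $(3-\delta)\|r\|_2^2/m$.

Finally, (1.2) gives $\alpha=2|\xi|/(1-e^{-2|\xi|})>2|\xi|$ when $\alpha>1$. ∎

## 5. The cyclic and the rarely reshuffled methods

We now turn to upper bounds on the error. The following method is cyclic when $\ell=1$, and it is ordinary random reshuffling when $k=1$.

**Algorithm 2** The rarely reshuffled CD method

**Input:** $A$, $b$, positive integers $k$ and $\ell$.

For each of $\ell$ blocks:

1. Draw an independent uniform permutation of $\{1,\dots,n\}$.
2. Continue Algorithm 1 for $k$ sweeps in the order of this permutation.

Its stack process has the following limit, whose entries we call *jobs*.

- Time runs over $[0,k\ell]$ and is divided into $\ell$ blocks of length $k$. Each job has one phase in $[0,1)$ for each block.
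- Initially there is an infinite stack of *old* jobs, with independent uniform phases.
- *New* jobs arrive on top according to a Poisson process of rate $\alpha$. A job arriving at time $s$ has phase $s\bmod1$ for the current block, and independent uniform phases for the other blocks.
- The top job is removed when the time modulo $1$ next reaches its phase for the current block.

Let $R$ be the number of old jobs removed, and let $B$ be the number of new jobs present at the end. Primes denote a second copy with the same old jobs and independent new jobs. Put

$$h_d=\Pr(B=0,\ R\ge d\mid\text{old jobs}).$$

**Lemma 5.1.** For fixed $k$ and $\ell$, the error of Algorithm 2, averaged over the permutations, converges in probability to

$$\mathcal E_{k,\ell}=\sum_{d\ge0}\alpha^d\,\mathbb E\big(h_d-(1-\alpha)_+\big)^2 . \tag{5.1}$$

If $\alpha\ne1$, then

$$\mathcal E_{k,\ell}\le C\,\mathbb E\,\alpha^{(R+R'-B-B')/2}. \tag{5.2}$$

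**Proof.** The word $w$ of Algorithm 2 has the same law as $\bar w$. In the last sum in (3.2), the stacks of height $d$ have total $\pi$-mass tending to $\alpha^d$. After averaging over the permutations, their contribution is this mass times the probability that two runs with independent coins, started from the same uniform stack of height $d$, both end empty.

The times of the successful coins, divided by $n$, converge to independent Poisson processes of rate $\alpha$. With probability tending to one, the initial letters and all the added letters are distinct. Their positions in the permutations, divided by $n$, converge jointly to the phases described above. The outcome depends only on the relative order of finitely many times and phases, and ties have probability zero. The contribution therefore tends to $\alpha^d\mathbb Eh_d^2$.

Only subsequences of $w$ contribute, so the $d$th contribution is at most $(m-1)^{-d}\binom{k\ell n}d$. Dominated convergence gives

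$$\mathbb Eu(w\bar w)\to\sum_d\alpha^d\mathbb Eh_d^2 .$$

By (3.1), $\sum_y\pi(y)p_{\bar w}(y,\emptyset)=1$, and the same argument gives $\sum_d\alpha^d\mathbb Eh_d=1$. These two facts, together with (2.1) and Theorem 3.1, prove (5.1).

If $\alpha>1$, then

$$\mathcal E_{k,\ell}=\sum_d\alpha^d\Pr\big(B=B'=0,\ \min(R,R')\ge d\big)\le C\,\mathbb E\big[\alpha^{\min(R,R')};\,B=B'=0\big].$$

If $\alpha<1$, then $1-\alpha$ is the mean of $h_d$ under the weights $(1-\alpha)\alpha^d$. Replacing it in (5.1) by the constant $h_0=\Pr(B=0)$ can only increase the sum. Thus

$$\mathcal E_{k,\ell}\le\sum_d\alpha^d\Pr\big(B=B'=0,\ \max(R,R')<d\big)\le C\,\mathbb E\big[\alpha^{\max(R,R')};\,B=B'=0\big].$$

Each of these bounds implies (5.2). ∎

We next describe a single block. Every completed interruption of a job has integer length, by induction on the jobs above it. Each new job is therefore removed after spending exactly one unit of time on top. In other words, the new jobs form a last-in-first-out queue with unit service times.

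Let $N$ be the number of arrivals in the block, $V$ the unfinished service at its end, and $D$ the total time during which no new job is present. Then

$$D=k-N+V,\qquad R=\nu(D). \tag{5.3}$$

Here $U_1$ is the phase of the top old job, and $U_2,U_3,\dots$ are the successive phase differences of the old jobs modulo $1$. They are independent, uniform and independent of the new jobs.

For $\alpha\neq1$ put $\beta=\alpha e^\xi=\xi/\sinh\xi<1$. A tilde indicates that the arrival rate is $\beta$ instead of $\alpha$. Since $\xi-\beta+\alpha=\gamma_c$, the likelihood ratio on one block is

$$\frac{d\Pr}{d\widetilde{\Pr}}=e^{-\xi N+(\beta-\alpha)k}=e^{\xi(k-N)-\gamma_ck}. \tag{5.4}$$

**Lemma 5.2.** Let $\alpha\ne1$, and let $\theta_k=\mathbb E\,\alpha^{(R+R'-B-B')/2}$ for a single block of length $k$. Then $\theta_k=o(e^{-2\gamma_ck})$ as $k\to\infty$.

**Proof.** Since $\xi\ne0$, the Cauchy–Schwarz inequality and (1.2) give the strict inequality

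$$\sqrt\alpha\int_0^1e^{\xi s}ds<1. \tag{5.5}$$

The solution $\xi_1$ of $\sqrt\alpha\int_0^1e^{\xi_1s}ds=1$ therefore satisfies $\delta:=\xi_1-\xi>0$.

Let $0\le s\le s'$, and condition on the walk $S_d$ up to its first passage beyond $s$. If this passage also goes beyond $s'$, then $\nu(s')=\nu(s)$ and $s'-s\le1$. Otherwise, $\nu(s')-\nu(s)-1$ is an independent copy of $\nu$ evaluated within distance $1$ of $s'-s$. Two applications of Lemma 4.1 give

$$\mathbb E\,\alpha^{(\nu(s)+\nu(s'))/2}\le Ce^{-2\xi s-\xi_1(s'-s)}=Ce^{-\xi(s+s')-\delta(s'-s)} .$$

Use this with the two times $D$ and $D'$. By (5.3) and (5.4),

$$\theta_k\le Ce^{-2\gamma_ck}\,\widetilde{\mathbb E}\big[YY'e^{-\delta|D-D'|}\big],\qquad Y=e^{-\xi V}\alpha^{-B/2}. \tag{5.6}$$

Equation (3.1) holds for any coin probability $q$, with $\pi(y)=(q/(1-q))^{|y|}$, and it implies $p_w(\emptyset,y)\le\pi(y)$. Take $q=\beta/n$ and pass to the limit. On the event $B=d$, the phases of the new jobs then have a joint density at most $\beta^d$ on $[0,1)^d$ under $\widetilde\Pr$. Their remaining service times are the successive phase differences modulo $1$, so they satisfy the same bound. This is the familiar product form of the last-in-first-out queue [10]. Hence

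$$\widetilde{\mathbb E}\,Y^p\le\sum_{d\ge0}\Big(\beta\alpha^{-p/2}\int_0^1e^{-p\xi s}ds\Big)^d .$$

At $p=1$, the ratio of this geometric series is the left side of (5.5). So for some $p>1$, the moment $\widetilde{\mathbb E}Y^p$ is bounded uniformly in $k$.

Also $0\le V\le B$ and $\widetilde\Pr(B=d)\le\beta^d$, so $V$ and $V'$ are bounded in probability. Since $N$ and $N'$ are independent Poisson variables with mean $\beta k$,

$$|D-D'|=|N'-N+V-V'|\to\infty$$

in probability. Hölder's inequality now shows that the expectation in (5.6) tends to zero. ∎

**Theorem 5.1.** The limiting errors of Algorithm 2 have the following properties.

(i) If $\alpha\ne1$, there are numbers $\varepsilon_k\to0$ such that, for all $k$ and $\ell$,
$$\mathcal E_{k,\ell}\le C\big(\varepsilon_ke^{-2\gamma_ck}\big)^\ell .$$

(ii) If $\alpha\ne1$, then $\mathcal E_{k,1}\ge ck^{-1}e^{-2\gamma_ck}$ for large $k$.

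(iii) If $\alpha=1$, then $\mathcal E_{k,1}\sim(4\pi k)^{-1/2}$.

In particular, for $\alpha\ne1$ the cyclic order has exponent $\gamma_c$. Reshuffling after every $k$ sweeps gives a strictly larger exponent for every sufficiently large fixed $k$.

**Proof.** (i) The number $R-B$ is the net decrease in the height of the stack. Hence $\alpha^{(R-B)/2}=W_1\cdots W_\ell$, where $W_i$ is the corresponding factor for block $i$.

Condition on the evolution of both copies before block $i$. In each copy, the phases for block $i$ of the jobs then present form an independent uniform sequence. Call these sequences $\phi$ and $\phi'$. They may share entries. Given both sequences, the copies evolve independently, and the conditional means of $W_i$ and $W_i'$ are $\zeta(\phi)$ and $\zeta(\phi')$ for one fixed function $\zeta$. By the Cauchy–Schwarz inequality,

$$\mathbb E[W_iW_i'\mid\text{past}]\le\mathbb E\,\zeta(\phi)^2=\theta_k .$$

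Thus (5.2) gives $\mathcal E_{k,\ell}\le C\theta_k^\ell$. Now apply Lemma 5.2.

(ii) Let $\ell=1$. The queue is empty at time $k$ exactly when, for every $s\le k$, at most $s$ jobs arrived in the last $s$ time units. Lemma 2.2 gives $\Pr(B=0\mid N)=(1-N/k)_+$. On this event $D=k-N$. Therefore

$$h_d=H(S_d),\qquad H(s)=\mathbb E\Big[1-\frac Nk;\ N\le k-s\Big].$$

With $\mathcal U=\sum_d\alpha^d\Pr(S_d\in\cdot\,)$, formula (5.1) becomes

$$\mathcal E_{k,1}=\int\big(H(s)-(1-\alpha)_+\big)^2\,\mathcal U(ds). \tag{5.7}$$

Lemma 4.1 gives $\mathcal U((s,s+1])\ge\mathbb E\alpha^{\nu(s)+1}\ge ce^{-2\xi s}$. Put $i=\lfloor\beta k\rfloor$. By (5.4) and Stirling's formula,

$$\Pr(N=i)\ge ck^{-1/2}e^{\xi(k-i)-\gamma_ck}.$$

If $\alpha>1$, then $H(s)\ge(1-\beta)\Pr(N=i)$ on $(k-i-1,k-i]$.

If $\alpha<1$, then on $(k-i,k-i+1]$,

$$1-\alpha-H(s)=\mathbb E\Big[1-\frac Nk;\ N\ge i\Big]\ge(1-\beta)\Pr(N=i)-\mathbb E\Big(\frac Nk-1\Big)_+ .$$

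Here $\alpha<\beta<1$, and the Poisson rate function is strictly increasing on $[\alpha,\infty)$. The last term is therefore exponentially smaller than $\Pr(N=i)$.

In both cases, restricting (5.7) to the stated unit interval proves (ii).

(iii) Formula (5.7) also holds for $\alpha=1$. In this case $H(s)=\Pr(N=\lfloor k-s\rfloor)$ for $0\le s\le k$, and $H(s)=0$ for $s>k$. By Blackwell's renewal theorem [5, Chapter XI], $\mathcal U((s,s+1])\to2$. The local central limit theorem gives

$$\mathcal E_{k,1}\sim2\sum_{i\le k}\Pr(N=i)^2\sim(4\pi k)^{-1/2}. \qquad ∎$$

**Remark 5.1.** The gain in (i) has a simple source. The squared error involves two copies of the queue, and the factor $e^{-\delta|D-D'|}$ in (5.6) is small unless they remove nearly the same number of old jobs. The cyclic method pays this factor once. Algorithm 2 pays it in every block.

We can now prove the main result.

**Theorem 5.2.** Let $A$ be Gaussian with $n/m\to\alpha$, and consider CD with exact steps and the error (2.1).

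(i) If $\alpha\ne1$, the best residual-free exponent satisfies
$$\gamma_c<\gamma^*\le\gamma_u<1.16\,\gamma_c .$$
Moreover, $\gamma_u/\gamma_c=1+(1-\alpha)^2/36+o((1-\alpha)^2)$ as $\alpha\to1$, and $\gamma_u/\gamma_c\to1$ as $\alpha\to0$ or $\alpha\to\infty$.

(ii) If $\alpha=1$, then for every fixed positive integer $t$,
$$\Psi(2t)-o_P(1)\le E_n^*(t)\le\mathcal E_{t,1}+o_P(1),$$
and both $\Psi(2t)$ and $\mathcal E_{t,1}$ are asymptotic to $(4\pi t)^{-1/2}$ as $t\to\infty$.

**Proof.** The minimum $E_n^*(k\ell)$ is at most the average error of Algorithm 2. Part (ii) therefore follows from Theorems 4.1 and 5.1(iii). For $\alpha\neq1$, Theorem 4.1 gives $\gamma^*\le\gamma_u$. Choosing $k$ with $\varepsilon_k<1$ in Theorem 5.1(i) gives

$$\gamma^*\ge\gamma_c+\frac{\ln(1/\varepsilon_k)}{2k}>\gamma_c .$$

It remains to compare $\gamma_u$ with $\gamma_c$. By (1.2),

$$g(\xi):=\alpha-1-\ln\alpha=\xi\coth\xi-1+\ln\frac{\sinh\xi}\xi .$$

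Both $g$ and $\gamma_c$ are even in $\xi$ and vanish at $0$, so let $\xi>0$. Differentiation gives

$$\frac{g'(\xi)}{\gamma_c'(\xi)}=\frac{\xi\sinh2\xi-\xi^2-\sinh^2\xi}{\xi(\cosh\xi-1)(\sinh\xi+\xi)}
=\frac{\sum_{i\ge2}(2i-1)2^{2i-1}\,\xi^{2i}/(2i)!}{\sum_{i\ge2}2i\,(2^{2i-2}+2i-2)\,\xi^{2i}/(2i)!}.$$

The quotient of the $i$th coefficients is $(2-1/i)/(1+(2i-2)4^{1-i})$, which increases with $i$. A quotient of positive power series with increasing coefficient quotients is increasing, so $g'/\gamma_c'$ is increasing. The monotone form of l'Hôpital's rule then shows that $g/\gamma_c$ is increasing. Both rules are stated in [1].

At $\xi=2.65$ we have $g<2.654$ and $\gamma_c>2.300$. Thus $g/\gamma_c<1.154$ for $\xi\le2.65$. For $\xi\ge2.65$ we have $\xi/\gamma_c=\coth(\xi/2)<1.153$, and this ratio tends to $1$ as $\xi\to\infty$.

Finally, as $\alpha\to1$ we have $\xi\sim1-\alpha$ and

$$g=\frac{\xi^2}2-\frac{\xi^4}{36}+O(\xi^6),\qquad\gamma_c=\frac{\xi^2}2-\frac{\xi^4}{24}+O(\xi^6).$$

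These expansions give the stated limit. ∎

## 6. Numerical values

Table 1 evaluates the formulas (1.2). All aspect ratios except $0.9$ occur in the Gaussian experiments of [22]. The last column bounds the improvement in the exponent that any residual-free criterion can make over the cyclic order.

**Table 1.** The cyclic exponent and the upper bound for all residual-free criteria.

| $\alpha=n/m$ | $\gamma_c$ | $\gamma_u$ | $\gamma_u/\gamma_c-1$ |
|---|---|---|---|
| 0.06 | 1.690 | 1.873 | 10.8% |
| 0.1 | 1.298 | 1.403 | 8.1% |
| 0.25 | 0.6142 | 0.6363 | 3.6% |
| 0.5 | 0.1911 | 0.1931 | 1.1% |
| 0.9 | 0.005359 | 0.005361 | 0.03% |
| 2 | 0.3017 | 0.3069 | 1.7% |
| 5 | 2.100 | 2.391 | 13.8% |
| 10 | 4.933 | 5.000 | 1.4% |

The window is narrowest near $\alpha=1$, where the systems are worst conditioned and a faster order would matter most.

## 7. Conclusion

On large Gaussian matrices, and over any fixed number of sweeps, the error of a residual-free CD method is determined to leading order by its pattern of repetitions. For $\alpha\ne1$, no such method improves the cyclic exponent by more than 16%, although rare reshuffling improves it strictly. For $\alpha=1$, the cyclic order is asymptotically optimal, including the constant. This answers the question of [22, Remark 3.1] for their Gaussian test problems: a substantial gain over the cyclic order cannot come from a better use of the angles between hyperplanes, and it needs information about the residual.

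The exact value of $\gamma^*$ remains open. So do the corresponding questions for correlated columns, for over-relaxed steps, and for nonperiodic orders run for a number of sweeps that grows with the dimension.
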